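\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{On the Limits of Response-Adaptive Targeting\\ for Sparse Allocations}
\author{Claude}
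\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A response-adaptive trial learns about a treatment only from the patients who receive it. When the target allocation is sparse, meaning that some treatments get a zero share, learning the target conflicts with following it. Yagouti, Degenne and Kaufmann showed that their rebalancing strategies with forced exploration ($\alpha$RTS-FE) remain consistent for continuous sparse targets, but gave no rate for the allocation proportions.
We determine the best possible rate, for Bernoulli or unit-variance Gaussian responses whose means range over a product of intervals. For every fixed non-constant Borel target, the minimax error on the treatment counts has the order of an explicit modulus $H_n$, and every $\alpha$RTS-FE design that explores at level $H_n$ attains this order. Where an eliminated treatment has a first-order effect on the target, we prove an efficiency bound for the proportions at rate $n^{-1/3}$. Its constant is the value of a convex program, and a single design attains it at all interior points where the target is twice differentiable. Finally, we give a quadratic target on $K$ Gaussian arms for which the classical efficiency bound is constant, while the ratio of the minimax mean squared error to this bound is of order $\sqrt K$.
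\end{abstract}

\section{Introduction}

Many response-adaptive randomization (RAR) procedures start from a target allocation $\rho(\Theta)$, a function of the unknown treatment means, and steer the observed proportions $N_n/n$ towards it. When every treatment has a positive target share, the achievable accuracy is well understood. \citet{hu2006} gave a lower bound on the asymptotic covariance of $\sqrt n(N_n/n-\rho(\Theta))$. The ERADE design of \citet{hu2009} attains it with two arms, and \citet{alkhnefr2025}, \citet{ydk2026} and \citet{zhang2026} attain it with any number of arms. All these efficiency results concern a fixed parameter with positive target shares.

\citet{ydk2026} also consider \emph{sparse} targets, which eliminate some treatments, as the allocation of \citet{tymofyeyev2007} can do. To their $\alpha$-Rebalancing Targeting Strategies they add a forced exploration step, which samples any arm that has at most $h(n)$ patients, where $h(n)\to\infty$ and $h(n)=o(\sqrt n)$. For continuous sparse targets they obtain $N_n/n\to\rho(\Theta)$, without a rate. This leaves three questions. Can the $\sqrt n$ rate be extended to sparse targets? If not, what replaces the efficiency bound? And how should $h$ be chosen?

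The difficulty is that $N_n$ is both the estimate of the target and the vector of sample sizes on which that estimate rests. Versions of this tension appear in the bandit literature. \citet{carpentier2015} study the excess variance of stratified sampling over the Neyman allocation, where strata of small variance lead to a worst-case rate $n^{-4/3}$, up to logarithms. \citet{wang2021} track allocations proportional to a Lipschitz merit function that is bounded away from zero. \citet{chen2026} prove a trade-off between regret and the variability of $N_n$ by shifting the mean of an arm by the inverse square root of its sample size. Our first lower bound uses the same kind of shift. These works do not give the optimal error for a general target.

\paragraph*{Contributions}
We answer the three questions for Bernoulli and unit-variance Gaussian responses, with means in a product of intervals.

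First, we attach to every non-constant Borel target a number $H_n$, its \emph{targeting modulus}. Every RAR procedure misallocates more than $H_n/3$ patients with probability at least $1/4$ at some parameter. Conversely, every $\alpha$RTS-FE design with $h\asymp H$ has error $O(H_n)$, uniformly in the parameter and with no logarithmic factor (Theorem~\ref{thm:minimax}). It follows that the $\sqrt n$ rate is achievable uniformly exactly when the formula of \citet{hu2006} stays bounded, in a sense made precise in Corollary~\ref{cor:rootn}. For simple two-armed targets, every non-decreasing $h=o(\sqrt n)$ is suboptimal (Proposition~\ref{prop:necessary}).

Second, we find the efficiency bound at interior points of differentiability where an eliminated arm has a first-order effect on the target. The rate is $n^{-1/3}$ and the constant is explicit. The bound holds for all procedures, both in the local minimax sense and at almost every fixed parameter (Theorem~\ref{thm:lower}). One design attains it at every interior point where the target is twice differentiable, and is also efficient in the classical sense at those of these points that are not sparse (Theorem~\ref{thm:upper}).

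Third, we show that the classical constant can be out of reach even when the classical rate is not. For a quadratic target on an even number $K$ of Gaussian arms, the bound of \citet{hu2006} corresponds to a mean squared error $4Kn$ on the counts at every non-sparse parameter. The minimax error is of order $K^{3/2}n$ for large $n$ (Theorem~\ref{thm:quadratic}).

Describing a minimax rate by a modulus of continuity is an idea of \citet{donoho1991}. In our setting the sample sizes that define the modulus depend on the target and on the modulus itself. The main work is the upper bound, where estimation errors cause under-sampling, which in turn enlarges the estimation errors. We also use the last-hitting-time argument of \citet{hu2009} and \citet{ydk2026}, and the van Trees method \citep{gill1995}. The exponent $2/3$ is familiar from partial monitoring, where informative actions must also be paid for \citep{bartok2014}.

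\paragraph*{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:minimax} gives the minimax rate for an arbitrary target. Section~\ref{sec:ce} gives the sparse efficiency bound and a design that attains it, and Section~\ref{sec:uniform} presents the quadratic example. The appendices contain the complete proofs.

\section{Model, Notation, and Assumptions}\label{sec:model}

There are $K\ge2$ treatments, or arms, indexed by $[K]=\{1,\dots,K\}$.

\paragraph*{Response distributions}
The vector of means $\Theta=(\theta_1,\dots,\theta_K)$ lies in $\cH=I_1\times\dots\times I_K$, where each $I_k$ is a closed interval with non-empty interior. The $s$-th patient assigned to arm $k$ has response $\xi_{s,k}$, and all responses are independent. We assume throughout that one of the following holds.
\begin{description}
\item[Gaussian model] $\xi_{s,k}\sim\mathcal N(\theta_k,1)$. We put $V(\theta)=1$ and $d(\theta,\theta')=|\theta-\theta'|$.
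\item[Bernoulli model] $\xi_{s,k}\sim\mathrm{Ber}(\theta_k)$ and $I_k\subseteq[0,1]$. We put $V(\theta)=\theta(1-\theta)$ and $d(\theta,\theta')=2|\arcsin\sqrt\theta-\arcsin\sqrt{\theta'}|$.
\end{description}
In both cases $d(\theta,\theta')=|\int_\theta^{\theta'}V^{-1/2}|\ge|\theta-\theta'|$ is the Fisher distance. The Hellinger affinity of two response laws is $e^{-d^2/8}$ or $\cos(d/2)$, so it lies between $1-d^2/8$ and $e^{-d^2/8}$. Their Kullback--Leibler divergence is therefore at least $d^2/4$.

Let $\bar\xi_k(s)$ be the mean of the first $s$ responses on arm $k$, and let $\hat\theta_k(s)$ be its projection on $I_k$. The maximal form of Chernoff's inequality gives, for all real $r,x>0$,
\begin{equation}\label{eq:chernoff}
\Pb_\Theta\Big(\sup_{s\ge r}d(\bar\xi_k(s),\theta_k)>x\Big)\le 2e^{-rx^2/4}.
\end{equation}
The same bound holds for $\hat\theta_k(s)$.

\paragraph*{RAR procedures and targets}
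A RAR procedure assigns patient $m$ to arm $k$ with a probability $p_{m,k}$ that depends on the earlier assignments and observed responses. We write $X_{m,k}$ for the indicator of this assignment, $N_{m,k}=\sum_{j\le m}X_{j,k}$ and $N_m=(N_{m,k})_{k\in[K]}$. In all lower bounds, the procedure may also depend on the horizon $n$.

A target is a Borel function $\rho$ from $\cH$ to the probability simplex. We write $v=\rho(\Theta)$ and call $\Theta$ \emph{sparse} if some $v_k$ is zero. Once every arm has been sampled, $\hat\Theta_m=(\hat\theta_k(N_{m,k}))_{k\in[K]}$ and $\hat\rho_m=\rho(\hat\Theta_m)$. If $\rho$ is differentiable at $\Theta$, its Jacobian is $G$, with columns $G_k=\partial_k\rho(\Theta)$. At a non-sparse point, the covariance bound of \citet{hu2006} is
\begin{equation}\label{eq:hrz}
\Sigma(\Theta)=\sum_{k=1}^K\frac{V(\theta_k)}{v_k}\,G_kG_k^\top .
\end{equation}

\begin{definition}[$\alpha$RTS-FE, \citealp{ydk2026}]\label{def:fe}
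Let $\alpha\in[0,1)$ and $h:\{0,1,\dots\}\to[0,\infty)$. If $\min_kN_{m,k}\le h(m)$, patient $m+1$ receives a least-sampled arm. Otherwise $p_{m+1}$ is any probability vector such that
\[
N_{m,k}>m\hat\rho_{m,k}\quad\Longrightarrow\quad p_{m+1,k}\le\alpha\hat\rho_{m,k}\qquad\text{for all }k\in[K].
\]
\end{definition}

We depart from the original definition in two ways. We do not restrict the growth of $h$, since its choice is one of our questions. We also use the projected mean in place of a regularized one. No regularization is needed, because the first $K$ patients receive distinct arms.

\paragraph*{Notation}
We write $a_n\asymp b_n$ when $a_n/b_n$ stays between two positive constants, $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. By convention $0/0=0$, and $a/0=\infty$ for $a>0$.

\section{Minimax Analysis of $\alpha$RTS-FE}\label{sec:minimax}

A design whose counts are within $h$ of their targets has at most $n\rho_k(\Theta)+h$ observations on arm $k$. The target should then vary by about $h/n$ at most over the values of $\theta_k$ that these observations cannot tell apart.

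\begin{definition}[Targeting modulus]\label{def:modulus}
A number $h\ge0$ is \emph{sufficient at $n$} if, for every $k$ and all $z,z'\in\cH$ that differ only in coordinate $k$,
\begin{equation}\label{eq:sufficient}
\big(n\rho_k(z)+h\big)\,d(z_k,z_k')^2<1\quad\Longrightarrow\quad n\|\rho(z')-\rho(z)\|_\infty\le h.
\end{equation}
The \emph{targeting modulus} $H_n$ is the smallest number that is sufficient at $n$.
\end{definition}

The value $h=n$ is always sufficient, and sufficiency is preserved when $h$ increases. The minimum exists because the premise of \eqref{eq:sufficient} is a strict inequality.

\subsection{Main Results}

\begin{theorem}[Minimax targeting error]\label{thm:minimax}
Let $\rho$ be a non-constant Borel target. Then $H_n\ge H_1\sqrt n/3>0$, and the following hold for every $n\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every RAR procedure satisfies
\[
\sup_{\Theta\in\cH}\Pb_\Theta\big(\|N_n-n\rho(\Theta)\|_\infty>H_n/3\big)\ge\frac14 .
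\]
\item Let $\Lambda,q\ge1$. Every $\alpha$RTS-FE design with $H_m/\Lambda\le h(m)\le\Lambda H_m$ for all $m\ge1$ satisfies
\[
\sup_{\Theta\in\cH}\Big(\E_\Theta\max_{m\le n}\|N_m-m\rho(\Theta)\|_\infty^q\Big)^{1/q}\le C\big(H_n+\log(2n)\big),
\]
where $C$ depends only on $K$, $\alpha$, $\Lambda$ and $q$.
\end{enumerate}
\end{theorem}

For a fixed target the logarithm is negligible. The minimax error is thus of order $H_n$, and it is attained without knowing the horizon, by exploring each arm at the level of that same error.

\begin{corollary}[When the $\sqrt n$ rate survives]\label{cor:rootn}
For a non-constant Borel target, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some RAR procedure has $\sup_{\Theta\in\cH}\E_\Theta\|N_n-n\rho(\Theta)\|_\infty^2=O(n)$.
\item $H_n=O(\sqrt n)$.
\item There is $L>0$ such that, for each $k$ and on each line of $\cH$ parallel to the $k$-th axis, $\rho$ is locally absolutely continuous and $V(z_k)\|\partial_k\rho(z)\|_\infty^2\le L^2\rho_k(z)$ almost everywhere.
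\end{enumerate}
In this case, (a) holds for every $\alpha$RTS-FE design with $h(m)=\sqrt m$.
\end{corollary}

Condition (c) says that the terms of \eqref{eq:hrz} stay bounded, including at sparse points. The following examples are verified in Appendix~\ref{app:examples}.

\begin{example}[H\"older targets]\label{ex:holder}
Let $0<\beta\le1$. If $\|\rho(z')-\rho(z)\|_\infty\le L\,d(z_k,z_k')^\beta$ whenever $z,z'$ differ only in a coordinate $k$, then $H_n\le(Ln)^{2/(2+\beta)}$. Every Lipschitz target can therefore be followed with proportions accurate to $O(n^{-1/3})$.
\end{example}

\begin{example}[Neyman and RSIHR allocations]\label{ex:neyman}
In the Bernoulli model, let $\rho_k(z)$ be proportional to $\sqrt{z_k(1-z_k)}$, or to $\sqrt{z_k}$. Let $\cH=I_1\times[0,1]^{K-1}$ with $I_1\subset(0,1)$, so that only the control arm is known to be non-degenerate. Then $H_n\asymp n^{2/3}$.
\end{example}

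\begin{example}[Dropping an arm below a threshold]\label{ex:drop}
In the Gaussian model with $K=2$ and $\cH=[-1,1]^2$, let $\rho_2(z)=(z_2^+)^\beta/2$ with $0<\beta\le2$. Then $H_n\asymp n^{2/(2+\beta)}$.
\end{example}

In the last example, the exploration level of Theorem~\ref{thm:minimax} can be neither lowered nor raised.

\begin{proposition}[Necessity of the exploration level]\label{prop:necessary}
In Example~\ref{ex:drop}, consider any $\alpha$RTS-FE design with non-decreasing $h$, and put $s=\lfloor h(n)\rfloor+1$. Then
\[
\sup_{\Theta\in\cH}\E_\Theta\|N_n-n\rho(\Theta)\|_\infty\ \ge\ \max\Big\{\frac17\Big(\frac{n}{2s^{\beta/2}}-s\Big),\ \ h(\lceil n/2\rceil)\wedge\lfloor n/4\rfloor\Big\}.
\]
In particular, the ratio of this error to $H_n$ tends to infinity if $h(n)/H_n$ tends to zero or to infinity.
\end{proposition}

\begin{remark}
For these targets, every non-decreasing $h=o(\sqrt n)$ is suboptimal. The simulations of \citet{ydk2026} use $h(n)\sim n^{1/3}$. This gives a worst-case error of order at least $n^{5/6}$ for $\beta=1$, against the optimal $n^{2/3}$. For $\beta=2$ it gives at least $n^{2/3}$, against the optimal $\sqrt n$. In that case the right exploration level is $\sqrt n$, the order used in D-Tracking by \citet{garivier2016}.
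\end{remark}

\subsection{Proof Sketch}

Part (i) of Theorem~\ref{thm:minimax} is a two-point argument. For part (ii), we first chain \eqref{eq:sufficient} along short steps to bound $\|\rho(z')-\rho(z)\|_\infty$ for arbitrary $z,z'$. This replaces the Taylor expansion available for smooth targets.

Let $R=1+\max_{m\le n}\|N_m-mv\|_\infty/H_n$. Forced exploration ensures that at time $n$ each arm has, up to a constant, a fraction $1/R$ of its nominal sample size $nv_k+H_n$. This shortfall inflates the error of the estimated target by about $\sqrt R$ only. Rebalancing passes that error on to the counts. After accounting for earlier times and random sample sizes, we obtain an inequality with $R$ on the left and $R^{9/16}$ as the highest power on the right, and this bounds $R$. The details are in Appendix~\ref{app:minimax}.

\section{$\alpha$RTS with Calibrated Exploration ($\alpha$RTS-CE)}\label{sec:ce}

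We now turn to exact constants at a given parameter.

\subsection{An Efficiency Bound for Sparse Targets}

Let $\mathcal D$ be the set of interior points of $\cH$ at which $\rho$ is differentiable. For $\Theta\in\mathcal D$, define
\[
Z=\{k:v_k=0\},\qquad A=[K]\setminus Z,\qquad a_k=V(\theta_k)\|G_k\|_2^2\quad(k\in Z).
\]
For $x\in[0,\infty)^Z$, let $b(x)\in\R^K$ have coordinates $x_k$ on $Z$ and $-\sum_{j\in Z}x_j/|A|$ on $A$. Set
\begin{equation}\label{eq:program}
\cC(\Theta)=\min_{x\in[0,\infty)^Z}\Big\{\|b(x)\|_2^2+\sum_{k\in Z}\frac{a_k}{x_k}\Big\},
\end{equation}
with $\cC(\Theta)=0$ if $Z$ is empty. The first term is the cost of giving $x_kn^{2/3}$ patients to each eliminated arm. The second is the resulting uncertainty about the shares of the other arms. The minimizer $x^\star$ is unique, and $x_k^\star>0$ exactly when $a_k>0$ (Lemma~\ref{lem:program}). Hence $\cC(\Theta)>0$ exactly when $G_k\ne0$ for some eliminated arm $k$.

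\begin{theorem}[Sparse efficiency bound]\label{thm:lower}
Consider any sequence of RAR procedures, one for each horizon $n$, and let $\cL_n(\Theta)=n^{2/3}\|N_n/n-\rho(\Theta)\|_2^2$.
\begin{enumerate}[label=(\roman*)]
\item For every $\Theta\in\mathcal D$,
\[
\lim_{L\to\infty}\ \liminf_{n\to\infty}\ \sup_{\|\Theta'-\Theta\|_\infty\le Ln^{-1/3}}\E_{\Theta'}\big[\cL_n(\Theta')\big]\ \ge\ \cC(\Theta).
\]
\item For Lebesgue-almost every $\Theta\in\mathcal D$,
\[
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \E_\Theta\big[\cL_n(\Theta)\wedge M\big]\ \ge\ \cC(\Theta).
\]
\end{enumerate}
\end{theorem}

By (ii), outside a null set of parameters, if $n^{1/3}(N_n/n-v)$ converges in law to $\zeta$ then $\E\|\zeta\|_2^2\ge\cC(\Theta)$. Also, $N_n-nv=o_p(n^{2/3})$ can hold only on a null subset of $\{\cC>0\}$. The $\sqrt{n\log\log n}$ bound and the central limit theorem for $N_n$ in \citet[Theorem~4.2]{ydk2026} therefore fail almost everywhere on this set, whatever the design.

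\begin{example}[Allocation by advantage over placebo]
Let $K=3$. On the open set where $z_1<z_2\wedge z_3$, let $\rho(z)=(0,\,z_2-z_1,\,z_3-z_1)/(z_2+z_3-2z_1)$. There,
\[
a_1=\frac{2V(\theta_1)(\theta_2-\theta_3)^2}{(\theta_2+\theta_3-2\theta_1)^4},\qquad x_1^\star=\Big(\frac{a_1}{3}\Big)^{1/3},\qquad\cC(\Theta)=\frac92\Big(\frac{a_1}{3}\Big)^{2/3}.
\]
The bound is positive whenever $\theta_2\ne\theta_3$, although the target is analytic on this set.
\end{example}

\subsection{Attaining the Bound}

The next design estimates $x^\star$, explores each eliminated arm accordingly, and takes these patients equally from the other arms.

\begin{definition}[$\alpha$RTS-CE]\label{def:ce}
Let $\alpha\in[0,1)$. The first $K$ patients receive distinct arms. For $m\ge K$, let $\hat Z_m=\{k:\hat\rho_{m,k}<m^{-1/6}/K\}$, which is never all of $[K]$. Let $\hat a_{m,k}$ be $V(z_k)\|\partial_k\rho(z)\|_2^2$ at $z=\hat\Theta_m$ if $\hat\Theta_m\in\mathcal D$, and zero otherwise. Let $\hat x_m$ solve \eqref{eq:program} with $(\hat Z_m,\hat a_m)$ in place of $(Z,a)$, and set $\hat x_{m,k}=0$ outside $\hat Z_m$. Put
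\[
h_k(m)=m^{2/5}+\hat x_{m,k}m^{2/3},\qquad
w_{m,k}=\begin{cases}\hat x_{m,k}m^{-1/3},&k\in\hat Z_m,\\ \hat\rho_{m,k}+c_m,&k\notin\hat Z_m,\end{cases}
\]
where $c_m$ is chosen so that $\sum_kw_{m,k}=1$. Patient $m+1$ is assigned as follows.
\begin{description}
\item[(Forced exploration)] If some arms have $N_{m,k}\le h_k(m)$, choose a least-sampled one among them.
\item[(Otherwise)] Use any probability vector with $p_{m+1,k}=0$ for $k\in\hat Z_m$, and $p_{m+1,k}\le\alpha w_{m,k}^+$ whenever $N_{m,k}>mw_{m,k}$.
\end{description}
\end{definition}

The second rule can always be met. In that case all arms of $\hat Z_m$ have $N_{m,k}>mw_{m,k}$, so some arm outside $\hat Z_m$ has $N_{m,k}\le mw_{m,k}$ and is unconstrained.

\begin{theorem}[Efficiency of $\alpha$RTS-CE]\label{thm:upper}
Consider any $\alpha$RTS-CE design, and let $\Theta$ be an interior point of $\cH$ at which $\rho$ is twice differentiable.
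\begin{enumerate}[label=(\roman*)]
\item For every sequence $\Theta_n=\Theta+O(n^{-1/3})$, we have $\E_{\Theta_n}[\cL_n(\Theta_n)]\to\cC(\Theta)$ and, under $\Pb_{\Theta_n}$,
\[
n^{1/3}\Big(\frac{N_n}{n}-\rho(\Theta_n)\Big)\xrightarrow{\ d\ }\mathcal N\Big(b(x^\star),\sum_{k\in Z:\,a_k>0}\frac{V(\theta_k)}{x_k^\star}G_kG_k^\top\Big).
\]
\item Suppose that, near $\Theta$, the target does not depend on the coordinates in $Z$. This includes the case $Z=\emptyset$. Then, under $\Pb_\Theta$ and with convergence of second moments,
\[
\sqrt n\Big(\frac{N_n}{n}-v\Big)\xrightarrow{\ d\ }\mathcal N\Big(0,\sum_{k\in A}\frac{V(\theta_k)}{v_k}G_kG_k^\top\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) shows that the constant in Theorem~\ref{thm:lower} is sharp. The optimal limit is not centered when $\cC(\Theta)>0$: rescaling $x^\star$ in \eqref{eq:program} shows that the squared bias is one third of $\cC(\Theta)$. Part (ii) gives the classical bound \eqref{eq:hrz} at non-sparse points. It also covers the allocation of \citet{tymofyeyev2007} that keeps only the best and worst arms, when both are unique.
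\end{remark}

\section{Failure of Uniform Efficiency}\label{sec:uniform}

By Corollary~\ref{cor:rootn}, boundedness of \eqref{eq:hrz} gives a uniform $\sqrt n$ rate. One might expect the supremum of its trace to give the minimax constant too. The next example shows that it does not, even up to a universal factor.

\begin{theorem}\label{thm:quadratic}
In the Gaussian model with $K=2J$ and $\cH=[-1/K,1/K]^K$, let $f(z)=\sum_{k\le J}z_k^2$ and
\[
\rho_k(z)=f(z)\quad(k\le J),\qquad\rho_k(z)=\frac1J-f(z)\quad(k>J).
\]
Then $\Sigma(\Theta)$ is the same matrix, of trace $4K$, at all non-sparse points. However, there is a universal constant $C$ such that, for all $n$ large enough in terms of $K$,
\[
\frac{K^{3/2}}{16}\ \le\ \inf\ \sup_{\Theta\text{ non-sparse}}\ n\,\E_\Theta\Big\|\frac{N_n}{n}-\rho(\Theta)\Big\|_2^2\ \le\ CK^{3/2},
\]
where the infimum is over all RAR procedures with horizon $n$.
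\end{theorem}

For this target, $\alpha$RTS-CE is efficient at each fixed non-sparse interior point. For large $K$, no design is efficient uniformly over these points. The obstruction is a set of many small effects that together move the target, while each is too costly to detect. We have not optimized the numerical constants.

\section{Conclusion}

For Bernoulli and unit-variance Gaussian responses, one modulus gives both the minimax rate of targeting and a level of forced exploration that attains it. The rebalancing rule of \citet{ydk2026} is thus rate-optimal for every non-constant Borel target, once the restriction $h=o(\sqrt n)$ is lifted. Their $\sqrt n$ theory cannot be extended to all sparse targets: where an eliminated arm influences a smooth target, the sharp bound is \eqref{eq:program}, at rate $n^{-1/3}$.

We have not determined the best dependence on $K$ in Theorem~\ref{thm:minimax}. The exact constants are also open where the target has a kink, or where eliminated arms affect it only at second order.

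\appendix

\section{Supporting Proofs for $\alpha$RTS-FE}\label{app:minimax}

We begin with two properties of the modulus.

\begin{lemma}\label{lem:modulus}
Let $\rho$ be any target.
\begin{enumerate}[label=(\roman*)]
\item Let $z,z'\in\cH$ and $\delta_k=d(z_k,z_k')$. If $z$ and $z'$ differ only in coordinate $k$, then
\begin{equation}\label{eq:one}
n\|\rho(z')-\rho(z)\|_\infty\le H_n\Big(1+\delta_k\sqrt{n\rho_k(z)}+H_n\delta_k^2\Big).
\end{equation}
In general,
\begin{equation}\label{eq:many}
n\|\rho(z')-\rho(z)\|_\infty\le 2H_n\sum_{k=1}^K\Big(1+\delta_k\sqrt{n\rho_k(z)}+KH_n\delta_k^2\Big).
\end{equation}
\item If $\rho$ is non-constant, then $H_n>0$, and for $1\le m\le n$ and $t=m/n$,
\begin{equation}\label{eq:growth}
tH_n\le H_m\le3\sqrt t\,H_n.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H=H_n$.

(i) Put $y=n\rho_k(z)$ and $J=\lfloor\delta_k\sqrt y+H\delta_k^2\rfloor+1$. Then
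\[
J^2>J\delta_k\sqrt y+JH\delta_k^2\ge(y+JH)\delta_k^2 .
\]
Cut the segment from $z$ to $z'$ into $J$ pieces of $d$-length $\delta_k/J$. Suppose that $n\rho$ moves by at most $H$ across each of the first $j<J$ pieces. At the start of the next piece, $n\rho_k+H\le y+JH$, so \eqref{eq:sufficient} applies to that piece too. By induction the total change is at most $JH$, which proves \eqref{eq:one}.

In general, let $z^k$ take its first $k$ coordinates from $z'$ and the others from $z$, and put $\Delta=\max_kn\|\rho(z^k)-\rho(z)\|_\infty$. Then $n\rho_k(z^{k-1})\le n\rho_k(z)+\Delta$. Summing \eqref{eq:one} over the pairs $(z^{k-1},z^k)$ gives
\[
\Delta\le H\sum_k\Big(1+\delta_k\sqrt{n\rho_k(z)}+H\delta_k^2\Big)+H\sqrt\Delta\sum_k\delta_k .
\]
The last term is at most $\Delta/2+(K/2)H^2\sum_k\delta_k^2$. Since $1+K/2\le K$, this proves \eqref{eq:many}.

(ii) If $H=0$, then $\rho$ is constant by \eqref{eq:many}. The premise of \eqref{eq:sufficient} for $(n,H_m/t)$ implies the premise for $(m,H_m)$, and the two conclusions are the same. Hence $H\le H_m/t$.

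Now put $h=3\sqrt tH$ and suppose that $z,z'$ differ only in coordinate $k$, with $(m\rho_k(z)+h)\delta_k^2<1$. Then $\delta_k\sqrt{n\rho_k(z)}\le t^{-1/2}$ and $H\delta_k^2\le t^{-1/2}/3$. By \eqref{eq:one},
\[
m\|\rho(z')-\rho(z)\|_\infty\le tH\big(1+\tfrac43t^{-1/2}\big)\le h.
\]
So $h$ is sufficient at $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The bound $H_n\ge H_1\sqrt n/3$ is \eqref{eq:growth} with $m=1$.

\begin{proof}[Proof of (i)]
The number $h=2H_n/3$ is not sufficient at $n$. Take $k,z,z'$ that violate \eqref{eq:sufficient}, and put $\delta=d(z_k,z'_k)$ and $s=\lfloor n\rho_k(z)+h/2\rfloor$. Then $s\delta^2<1$.

On the event $F=\{\|N_n-n\rho(z)\|_\infty\le h/2\}$ we have $N_{n,k}\le s$. So $F$ is determined by the first $s$ responses on arm $k$, the responses on the other arms, and the auxiliary randomization. The laws of these variables under $z$ and $z'$ have Hellinger affinity at least $1-s\delta^2/8\ge7/8$. Their total variation distance is thus at most $\sqrt{1-49/64}<1/2$, and
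\[
\Pb_z(F^c)+\Pb_{z'}(F)\ge\tfrac12 .
\]
Since $n\|\rho(z')-\rho(z)\|_\infty>h$, on $F$ we have $\|N_n-n\rho(z')\|_\infty>h/2=H_n/3$. The claimed bound therefore holds at $z$ or at $z'$.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume $n\ge K$. Fix $\Theta$, and put
\[
H=H_n,\qquad D=\max_{m\le n}\|N_m-mv\|_\infty,\qquad R=1+D/H,\qquad r_k=nv_k+H.
\]
The letter $C$ denotes constants that depend only on $K,\alpha,\Lambda$. Throughout, $K\le m\le n$ and $t=m/n$.

\textbf{Step 1. A bound on all estimation errors.} Define
\[
Y=\max_k\ \sup_{0<r\le r_k}\ (r/r_k)^{1/16}\sqrt r\ \sup_{s\ge r}d(\hat\theta_k(s),\theta_k).
\]
Split the range of $r$ into the intervals $(2^{-j-1}r_k,2^{-j}r_k]$ for $j\ge0$, and apply \eqref{eq:chernoff} at each left endpoint. This gives
\[
\Pb_\Theta(Y>y)\le2K\sum_{j\ge0}\exp\big(-2^{j/8}y^2/8\big).
\]
So each moment of $Y$ is bounded in terms of its order and $K$.

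\textbf{Step 2. Lower bounds on the sample sizes.} By \eqref{eq:growth}, $h(j)\ge H_m/(2\Lambda)$ for $m/2\le j\le m$. Lemma~\ref{lem:floor}, with $N_{m,k}\ge1$ and $H_m\le m$, gives $N_{m,k}\ge H_m/C$. Also $mv_k\le N_{m,k}+D$ and $H_m\le3H$, so
\[
\frac{mv_k+H_m}{N_{m,k}}\le C\Big(1+\frac D{H_m}\Big)\le\frac{CRH}{H_m}.
\]
Let $r=N_{m,k}\wedge r_k$. Since $r_k\ge(mv_k+H_m)/3$, both bounds remain true with $r$ in place of $N_{m,k}$. Moreover $H_m\ge tH$, so $r_k\le(mv_k+H_m)/t$. Altogether,
\begin{equation}\label{eq:sizes}
\frac{H_m}{r}\le C,\qquad\frac{mv_k}{r}\le\frac{CRH}{H_m},\qquad\frac{r_k}{r}\le\frac{CRH}{tH_m}\le\frac{CR}{t^2}.
\end{equation}

\textbf{Step 3. The error of the estimated target.} By the definition of $Y$ and \eqref{eq:sizes},
\[
d(\hat\theta_k(N_{m,k}),\theta_k)\le CYR^{1/16}\,t^{-1/8}\,r^{-1/2}.
\]
Apply \eqref{eq:many} at time $m$, with $z=\Theta$ and $z'=\hat\Theta_m$. Using \eqref{eq:sizes} again,
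\[
m\|\hat\rho_m-v\|_\infty\le C\Big(H_m+YR^{9/16}t^{-1/8}\sqrt{HH_m}+Y^2R^{1/8}t^{-1/4}H_m\Big).
\]
As $H_m\le3\sqrt tH$, we obtain
\begin{equation}\label{eq:plugin}
m\|\hat\rho_m-v\|_\infty\le t^{1/8}\,\Gamma,\qquad\text{where }\Gamma=CH\big(1+YR^{9/16}+Y^2R^{1/8}\big).
\end{equation}
In particular, $\sum_{j=K}^n\|\hat\rho_j-v\|_\infty\le\Gamma n^{-1/8}\sum_{j\le n}j^{-7/8}\le8\Gamma$.

\textbf{Step 4. Solving for $R$.} Apply Lemma~\ref{lem:rebalance} with $m_0=K$, $w_j=\hat\rho_{j,k}$ and $g_j=h(j)\le3\Lambda H$. With $B_n$ and $\ell$ as in that lemma, \eqref{eq:plugin} gives
\[
N_{m,k}\le K+3\Lambda H+(\ell v_k+\Gamma)+1+B_n+(m-\ell)v_k+8\Gamma .
\]
The coordinates of $N_m-mv$ sum to zero, so these upper bounds imply $D\le C(1+B_n+\Gamma)$. Therefore
\[
R\le C\Big(1+\frac{1+B_n}{H}+YR^{9/16}+Y^2R^{1/8}\Big).
\]
By Young's inequality, the last two terms contribute at most $R/2+CY^{16/7}$. Since $R$ is finite,
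\[
D\le C\big(H(1+Y^{16/7})+1+B_n\big).
\]
The result follows from Step 1 and the tail bound for $B_n$ in Lemma~\ref{lem:rebalance}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rootn}}

Theorem~\ref{thm:minimax} shows that (a) and (b) are equivalent. Under (b) we have $H_m\asymp\sqrt m$, which gives the last assertion.

Suppose that $H_n\le L\sqrt n$ for all $n$. Divide \eqref{eq:one} by $n$ and let $n\to\infty$:
\[
\|\rho(z')-\rho(z)\|_\infty\le L\delta_k\sqrt{\rho_k(z)}+L^2\delta_k^2 .
\]
So $\rho$ is locally Lipschitz for $d$ along the line, and its derivative with respect to $d$-length has norm at most $L\sqrt{\rho_k}$. This is (c).

Conversely, under (c), the function $\sqrt{\rho_k+\varepsilon}$ is $(L/2)$-Lipschitz for $d$ along the line, for each $\varepsilon>0$. Hence so is $\sqrt{\rho_k}$. Integrating the derivative bound gives
\[
\|\rho(z')-\rho(z)\|_\infty\le L\delta_k\sqrt{\rho_k(z)}+L^2\delta_k^2/4 .
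\]
Under the premise of \eqref{eq:sufficient}, $n$ times the right side is at most $L\sqrt n+nL^2/(4h)$. So $h=2L\sqrt n$ is sufficient at $n$. \qed

\subsection{Examples and Proof of Proposition~\ref{prop:necessary}}\label{app:examples}

The premise of \eqref{eq:sufficient} implies $d(z_k,z_k')<h^{-1/2}$. In Example~\ref{ex:holder}, $h$ is therefore sufficient as soon as $nLh^{-\beta/2}\le h$.

For lower bounds, suppose that $\rho_k(z)=0$, and that for each small $\delta$ we can move $z_k$ by a $d$-distance $\delta$ and change $\rho$ by at least $c\delta^\beta$. Taking $\delta=1/(2\sqrt{H_n})$ in \eqref{eq:sufficient} gives $cn(4H_n)^{-\beta/2}\le H_n$ for large $n$. Thus $H_n\ge c'n^{2/(2+\beta)}$ for some $c'>0$.

In Example~\ref{ex:neyman}, with $\delta=d(0,z_k)$, the two weights are $\frac12\sin\delta$ and $\sin(\delta/2)$. Their sum over the arms is bounded below because of arm~1. So $\rho$ is Lipschitz for $d$, and $\rho_2$ grows linearly in $\delta$ from $z_2=0$. Both bounds apply with $\beta=1$.

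In Example~\ref{ex:drop}, only the upper bound for $1<\beta\le2$ remains. Put $y=z_2^+$, $\delta=|z_2'-z_2|$, $y_0=n^{-1/(2+\beta)}$ and $h=3y_0^{-2}=3ny_0^\beta$. The target does not depend on $z_1$. For $k=2$, the premise of \eqref{eq:sufficient} gives $\delta\le y_0$ and $\delta^2ny^\beta\le2$. The change in $\rho$ is at most $(y+\delta)^{\beta-1}\delta$. This is at most $2y_0^\beta$ if $y\le y_0$, and at most $3y^{\beta/2-1}n^{-1/2}\le3y_0^\beta$ if $y>y_0$. So $h$ is sufficient.

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Take $\theta_2=s^{-1/2}$. The event $\{\bar\xi_2(s)\le0\}$ has probability $\Pb(\mathcal N(0,1)\le-1)>1/7$. On this event, if $N_{m,2}=s$ at a time $m<n$, then $N_{m,2}>h(m)$ and $\hat\rho_{m,2}=0$, so $p_{m+1,2}=0$. Hence $N_{n,2}\le s$, while $n\rho_2(\Theta)=ns^{-\beta/2}/2$. This gives the first bound.

For the second bound, take $\theta_2=0$, so that the error equals $N_{n,2}$, and apply Lemma~\ref{lem:floor}. The last assertion follows from $H_n\asymp n^{2/(2+\beta)}$, which gives $ns^{-\beta/2}/H_n\asymp(H_n/s)^{\beta/2}$.
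\end{proof}

\section{Supporting Proofs for $\alpha$RTS-CE}

Let $\mathcal V$ be the space of vectors in $\R^K$ that vanish on $Z$ and sum to zero. Every $b(x)$ is orthogonal to $\mathcal V$. For $j\in Z$, the function $\rho_j$ has an interior minimum at $\Theta$, so its gradient vanishes. Since also $\sum_j\rho_j=1$, every column of $G$ lies in $\mathcal V$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:density}
Let $\Theta\in\mathcal D$ and $0\le c<\cC(\Theta)$. There are $L>0$ and an integer $M$ such that, for every sequence of procedures and every Borel set $S$ with Lebesgue density one at $\Theta$,
\[
\liminf_{n\to\infty}\ \sup\Big\{\E_{\Theta'}[\cL_n(\Theta')\wedge M]:\ \Theta'\in S,\ \|\Theta'-\Theta\|_\infty\le Ln^{-1/3}\Big\}>c .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Choice of constants.} Let $\cC_L$ be the value of \eqref{eq:program} with $a_k/(x_k+10L^{-2})$ in place of $a_k/x_k$. Adding $10L^{-2}$ to each $x_k$ and using the linearity of $b$ shows that
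\[
\sqrt{\cC(\Theta)}\le\sqrt{\cC_L}+10L^{-2}\|b(1,\dots,1)\|_2 .
\]
So we can fix $L$ with $\cC_L>c$. Let $\gamma$ be the maximum of $\|G\mu\|_2$ over $\mu\in[-L,L]^K$. Choose $\tau>0$ so large that $\varepsilon=K\gamma^2/\tau^2$ satisfies $\cC_L/(1+\varepsilon)>c$. Take an integer $M\ge2(\tau+1)^2+4\gamma^2$.

\textbf{Step 2. Reduction to a bounded loss.} Put $\Theta_\mu=\Theta+n^{-1/3}\mu$ and $T=n^{-2/3}(N_{n,k})_{k\in Z}$. We can write $n^{-2/3}(N_n-nv)=b(T)+U$ with $U\in\mathcal V$. Define
\[
\cL=\|b(T)+U-G\mu\|_2^2=\|b(T)\|_2^2+\|U-G\mu\|_2^2 .
\]
By differentiability, $n^{1/3}(\rho(\Theta_\mu)-v)=G\mu+o(1)$ uniformly on $[-L,L]^K$. Hence $\cL_n(\Theta_\mu)\wedge M=\cL\wedge M+o(1)$, uniformly in $\mu$ and in the data.

Stop the trial as soon as the arms of $Z$ have together received $\lceil\tau n^{2/3}\rceil$ patients. If this happens by time $n$, let $T'$ be their counts at that moment divided by $n^{2/3}$, and put $U'=0$. Otherwise let $T'=T$, and let $U'$ be the projection of $U$ on the Euclidean ball of radius $\gamma$. Set
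\[
\cL'=\|b(T')\|_2^2+\|U'-G\mu\|_2^2 .
\]
Always $\cL'\le M$. If the trial is not stopped, $\cL'\le\cL$. If it is stopped, then $\tau^2/K\le\|b(T')\|_2^2\le\cL$, so $\cL'\le\cL+\gamma^2\le(1+\varepsilon)\cL$. In all cases,
\begin{equation}\label{eq:truncate}
\cL'\le(1+\varepsilon)(\cL\wedge M).
\end{equation}

\textbf{Step 3. The van Trees argument.} Draw the coordinates of $\mu$ independently with density $g(u)=L^{-1}\cos^2(\pi u/(2L))$ on $[-L,L]$, whose Fisher information is $\pi^2/L^2$. Let $\E$ denote the joint expectation over $\mu$ and the stopped trial, and put $x_k=\E T_k'$. For $k\in Z$, the derivative in $\mu_k$ of the log joint density is
\[
\sigma_k=\frac{g'(\mu_k)}{g(\mu_k)}+n^{-1/3}\sum_{s\le n^{2/3}T'_k}\frac{\xi_{s,k}-\theta_{\mu,k}}{V(\theta_{\mu,k})}.
\]
Given $\mu$, these sums are stopped martingales. They are orthogonal for distinct $k$, because each patient receives a single arm. So the $\sigma_k$ are orthogonal. As $T'$ is bounded and $V\le1$, for large $n$ we have
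\[
V(\theta_k)\,\E\sigma_k^2=V(\theta_k)\pi^2L^{-2}+x_k+o(1)\le x_k+10L^{-2}.
\]
The vector $U'$ is a bounded function of the stopped data, and $g(\pm L)=0$. Integration by parts in $\mu_k$ therefore gives $\E[(U'-G\mu)\sigma_k]=G_k$. By Bessel's inequality, applied to each coordinate,
\[
\E\|U'-G\mu\|_2^2\ge\sum_{k\in Z}\frac{\|G_k\|_2^2}{\E\sigma_k^2}\ge\sum_{k\in Z}\frac{a_k}{x_k+10L^{-2}}.
\]
Jensen's inequality gives $\E\|b(T')\|_2^2\ge\|b(x)\|_2^2$, so $\E\cL'\ge\cC_L$.

By \eqref{eq:truncate}, the prior average of $\E_{\Theta_\mu}[\cL_n(\Theta_\mu)\wedge M]$ is at least $\cC_L/(1+\varepsilon)-o(1)$. The prior density is bounded and $S$ has density one at $\Theta$, so $\{\Theta_\mu\notin S\}$ has prior probability $o(1)$. Since the loss is at most $M$, this event contributes $o(1)$ to the average. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (i) is Lemma~\ref{lem:density} with $S=\cH$. For (ii), consider the countably many Borel sets
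\[
S_{c,M,n_0}=\big\{\Theta'\in\cH:\ \E_{\Theta'}[\cL_n(\Theta')\wedge M]\le c\ \text{ for all }n\ge n_0\big\},
\]
with $c$ rational and $M,n_0$ integers. Suppose that (ii) fails at $\Theta\in\mathcal D$, and take a rational $c$ strictly between its two sides. With $M$ from Lemma~\ref{lem:density}, we have $\Theta\in S_{c,M,n_0}$ for some $n_0$. By that lemma, this set does not have density one at $\Theta$. By Lebesgue's density theorem, such points form a null subset of each $S_{c,M,n_0}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We work under $\Pb_{\Theta_n}$, with $\Theta_n=\Theta$ in part (ii). With $B_n$ as in Lemma~\ref{lem:rebalance}, define the event
\[
\mathcal G_n=\big\{B_n\le\log^2n\big\}\cap\big\{|\bar\xi_k(s)-\theta_{n,k}|\le s^{-1/2}\log n\ \text{ for all }k\in[K],\ s\le n\big\}.
\]
By \eqref{eq:chernoff} and that lemma, $\Pb(\mathcal G_n^c)=o(n^{-2})$. In Steps 1 to 3 we work on $\mathcal G_n$ with $n$ large. All $o(\cdot)$ and $O(\cdot)$ terms there have deterministic bounds, uniform over the stated range of $m$. Put $m_0=\lceil n^{1/3}\rceil$.

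\textbf{Step 1. The estimated target.} Whenever $\min_kN_{j,k}\le j^{2/5}$, the design chooses a least-sampled arm. For $m_0\le m\le n$, Lemma~\ref{lem:floor} therefore gives $\min_kN_{m,k}\ge(m/2)^{2/5}$. Thus $\hat\Theta_m-\Theta=O(m^{-1/5}\log m)$. Twice differentiability gives
\[
\hat\rho_m=v+G(\hat\Theta_m-\Theta)+O(m^{-2/5}\log^2m).
\]
In particular $\hat\rho_{m,k}=o(m^{-1/3})$ for $k\in Z$, and $\hat Z_m=Z$. The derivative of $\rho$ exists near $\Theta$ and is continuous at $\Theta$. By Lemma~\ref{lem:program}, $\hat x_{m,k}=x_k^\star+o(1)$ on $Z$. Therefore
\begin{equation}\label{eq:w}
w_m=v+G(\hat\Theta_m-\Theta)+m^{-1/3}\big(b(x^\star)+o(1)\big)=v+o(1),\qquad m_0\le m\le n.
\end{equation}

\textbf{Step 2. The eliminated arms.} After time $m_0$, an arm $k\in Z$ is sampled only by forced exploration. Hence, for $m_0\le m\le n$,
\begin{equation}\label{eq:zupper}
N_{m,k}\le m_0+1+\max_{m_0\le j\le m}h_k(j)\le x_k^\star m^{2/3}+o(n^{2/3}).
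\end{equation}
All thresholds between times $m_0$ and $n$ are $O(n^{2/3})$, so there are $O(n^{2/3})$ forced assignments in that period. For each $m\in[n/2,n]$, there is thus a time $j\le m$ with $m-j=O(n^{2/3})$ at which no arm is forced. Then $N_{m,k}\ge N_{j,k}>h_k(j)$. Consequently,
\begin{equation}\label{eq:zcounts}
N_{m,k}=x_k^\star m^{2/3}+o(n^{2/3}),\qquad k\in Z,\quad n/2\le m\le n.
\end{equation}

\textbf{Step 3. The other arms.} Let $k\in A$. For $m_0\le j\le n$, we have $h_k(j)=j^{2/5}\le jw_{j,k}$. By Lemma~\ref{lem:rebalance} and \eqref{eq:w}, for each $m\in[m_0,n]$ there is $\ell\in[m_0,m]$ such that
\begin{equation}\label{eq:acounts}
N_{m,k}-mv_k\le\ell(w_{\ell,k}-v_k)-\tfrac12(1-\bar\alpha)v_k(m-\ell)+O(n^{1/3}).
\end{equation}
The first term on the right is $o(n)$. Using \eqref{eq:zupper} and $\sum_k(N_{m,k}-mv_k)=0$, we get $N_m=mv+o(n)$.

Let $\ell_k$ be the value of $\ell$ for $m=n$. The left side of \eqref{eq:acounts} is now known to be $o(n)$, so $n-\ell_k=o(n)$. Moreover,
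\begin{equation}\label{eq:final}
N_{n,k}-nv_k\le\ell_k(w_{\ell_k,k}-v_k)+O(n^{1/3}),\qquad k\in A.
\end{equation}

\textbf{Step 4. Deterministic sample sizes.} Let $Z^+=\{j\in Z:a_j>0\}$. Put $s_j=\lfloor x_j^\star n^{2/3}\rfloor$ for $j\in Z^+$, and $s_j=\lfloor nv_j\rfloor$ for $j\in A$. By Steps 2 and 3, on $\mathcal G_n$ we have $N_{\ell_k,j}=s_j(1+o(1))$ for $k\in A$ and $j\in Z^+\cup A$. Sample means form a reverse martingale, so Doob's inequality gives
\[
\E\max_{s_-\le s\le s_+}|\bar\xi_j(s)-\bar\xi_j(s_+)|^2\le4\big(s_-^{-1}-s_+^{-1}\big).
\]
Write $o_2(1)$ for a term whose product with $\mathbf 1_{\mathcal G_n}$ tends to zero in $L^2$. On $\mathcal G_n$ the projections on $I_j$ are inactive after time $m_0$. Hence
\begin{equation}\label{eq:anscombe}
\hat\theta_j(N_{\ell_k,j})=\bar\xi_j(s_j)+s_j^{-1/2}o_2(1),\qquad k\in A,\quad j\in Z^+\cup A.
\end{equation}

\textbf{Step 5. Proof of (i).} Put
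\[
y_n=n^{-2/3}\big(N_n-n\rho(\Theta_n)\big),\qquad\zeta_n=b(x^\star)+n^{1/3}\sum_{j\in Z^+}G_j\big(\bar\xi_j(s_j)-\theta_{n,j}\big).
\]
We have $\rho(\Theta_n)=v+G(\Theta_n-\Theta)+o(n^{-1/3})$. Insert \eqref{eq:w} and \eqref{eq:anscombe} in \eqref{eq:final}. The estimation errors of the arms in $A$ are $O(n^{-1/2}\log n)$, and $G_j=0$ for $j\in Z\setminus Z^+$. We obtain $y_{n,k}\le\zeta_{n,k}+o_2(1)$ for $k\in A$. The same holds for $k\in Z$ by \eqref{eq:zcounts}, since there $\zeta_{n,k}=x_k^\star$.

Both vectors sum to zero, so $y_n=\zeta_n+o_2(1)$. The event $\mathcal G_n^c$ is negligible, because $\|y_n\|_\infty\le n$ and $\zeta_n$ is bounded in $L^4$. Thus $y_n-\zeta_n\to0$ in $L^2$. The means $\bar\xi_j(s_j)$ are independent and have deterministic sample sizes. The Lindeberg theorem gives the stated limit, and
\[
\E\|\zeta_n\|_2^2\to\|b(x^\star)\|_2^2+\sum_{j\in Z^+}\frac{a_j}{x_j^\star}=\cC(\Theta).
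\]

\textbf{Step 6. Proof of (ii).} Here $\hat x_m=0$ on $\mathcal G_n$ for $m_0\le m\le n$. The first inequality in \eqref{eq:zupper} gives $N_{n,k}=O(n^{2/5})$ for $k\in Z$. Only the coordinates in $A$ affect $\hat\rho_m$, and at $m=\ell_k$ their errors are $O(n^{-1/2}\log n)$. Hence
\[
w_{\ell_k}=v+G(\hat\Theta_{\ell_k}-\Theta)+O(n^{-1}\log^2n).
\]
Put $y_n=n^{-1/2}(N_n-nv)$ and $\zeta_n=\sqrt n\sum_{j\in A}G_j(\bar\xi_j(s_j)-\theta_j)$. By \eqref{eq:final} and \eqref{eq:anscombe}, $y_{n,k}\le\zeta_{n,k}+o_2(1)$ for $k\in A$. This also holds on $Z$, where $\zeta_{n,k}=0$. As in Step 5, $y_n-\zeta_n\to0$ in $L^2$, and the result follows. \qed

\section{Proof of Theorem~\ref{thm:quadratic}}

On $\cH$ we have $0\le f\le1/(4J)$, so $\rho$ is a target, and $\Theta$ is sparse exactly when $f(\Theta)=0$. Let $u\in\R^K$ have its first $J$ coordinates equal to $1$ and the others equal to $-1$. Then $G_k=2\theta_ku$ for $k\le J$, and $G_k=0$ otherwise. At a non-sparse point, \eqref{eq:hrz} gives $\Sigma(\Theta)=4uu^\top$, whose trace is $4K$.

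For fixed $n$, the risk of any procedure is continuous in $\Theta$, and non-sparse points are dense. So we may take the supremum over all of $\cH$.

\paragraph*{Lower bound}
Let $\mathcal R=\sup_\Theta\E_\Theta\|N_n-n\rho(\Theta)\|_2^2$. We must show that $\mathcal R\ge nK^{3/2}/16$, so we may assume $\mathcal R\le nK^{3/2}/12$. Define $\delta>0$ by $\delta^4=2/(nK^{3/2})$. Then $\delta\le1/K$ for $n\ge2K^{5/2}$.

Let $\Pb_0$ be the law of the trial at $\Theta=0$. Let $\bar\Pb$ be its law when $\theta_1,\dots,\theta_J$ are independent and uniform on $\{-\delta,\delta\}$ and the other means are zero. If $S_k$ is the sum of the responses observed on arm $k$, then
\[
\frac{d\bar\Pb}{d\Pb_0}=\prod_{k\le J}\cosh(\delta S_k)\,e^{-\delta^2N_{n,k}/2}.
\]
Under $\Pb_0$, the variables $S_k^2-N_{n,k}$ and $S_k^4-6N_{n,k}S_k^2+3N_{n,k}^2$ are terminal values of centered martingales. The first gives $\E_0S_k^2=\E_0N_{n,k}$. The second, with the Cauchy--Schwarz inequality, gives $\E_0S_k^4\le36\,\E_0N_{n,k}^2$. Since $\log\cosh x\ge x^2/2-x^4/12$ and $\rho_k(0)=0$ for $k\le J$,
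\[
\mathrm{KL}(\Pb_0,\bar\Pb)\le\frac{\delta^4}{12}\sum_{k\le J}\E_0S_k^4\le3\delta^4\mathcal R\le\frac12 .
\]
By Pinsker's inequality, the total variation distance between $\Pb_0$ and $\bar\Pb$ is at most $1/2$.

All parameters in the mixture have the same target $\bar v$, and
\[
\Delta^2:=\|n\bar v-n\rho(0)\|_2^2=K(nJ\delta^2)^2=nK^{3/2}/2 .
\]
Pointwise, $\|N_n-n\rho(0)\|_2^2+\|N_n-n\bar v\|_2^2\ge\Delta^2/2$. Integrate this against the measure $\Pb_0\wedge\bar\Pb$, which has mass at least $1/2$. We get $2\mathcal R\ge\Delta^2/4$, that is, $\mathcal R\ge nK^{3/2}/16$.

\paragraph*{Upper bound}
Put $Q=nf(\Theta)$ and $s_0=\lceil n^{1/2}J^{1/4}\rceil$. Given $s\ge s_0$ new responses on each arm $k\le J$, with means $\bar\xi_k$, the statistic $n\sum_{k\le J}(\bar\xi_k^2-1/s)$ is unbiased for $Q$. Its variance is
\begin{equation}\label{eq:var}
\frac{4nQ}{s}+\frac{2n^2J}{s^2}\le s_0^2\Big(\frac{4Q}{s}+2\Big).
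\end{equation}
It is a polynomial of degree two in Gaussian variables. By hypercontractivity, its fourth central moment is at most $81$ times its squared variance. We project it on $[0,n/(4J)]$, which only reduces its error.

Compute such an estimate $\hat Q_1$ with $s=s_0$. Then compute $\hat Q_2$ from $s_1=s_0+\lfloor\hat Q_1/2\rfloor$ new responses per arm. Finally, bring each arm $k\le J$ to $T=\max(s_0+s_1,\lfloor\hat Q_2\rfloor)$ patients, and divide the remaining patients as evenly as possible among the other arms. For large $n$ we have $JT\le n$, so this is feasible. The loss is at most $K(|T-Q|+1)^2$, and
\[
|T-Q|\le|\hat Q_2-Q|+(\hat Q_1/2-Q)^++2s_0+1 .
\]
It suffices to bound the second moments of the first two terms by a universal multiple of $s_0^2$.

If $Q\le s_0$, this follows directly from \eqref{eq:var}. If $Q>s_0$, the first-stage variance is at most $6s_0Q$. Chebyshev's inequality gives $\Pb(\hat Q_1<Q/2)\le24s_0/Q$, and $s_1\ge Q/4$ outside this event. So $\E[Q/s_1]\le28$, and \eqref{eq:var} yields $\E(\hat Q_2-Q)^2\le114s_0^2$. Also $(\hat Q_1/2-Q)^+\le(\hat Q_1-Q)^2/Q$, whose second moment is at most $81\cdot36\,s_0^2$.

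Thus $\E\|N_n-n\rho(\Theta)\|_2^2$ is at most a universal multiple of $Ks_0^2$, and $Ks_0^2\le4nK^{3/2}$. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:floor}
Suppose that patient $j+1$ receives a least-sampled arm whenever $\min_kN_{j,k}\le g(j)$. Then
\[
\min_kN_{m,k}\ge\Big(\min_{m/2\le j\le m}g(j)\Big)\wedge\Big\lfloor\frac m{2K}\Big\rfloor .
\]
\end{lemma}

\begin{proof}
If $\min_kN_{m,k}\le\min_{m/2\le j\le m}g(j)$, each of the last $\lfloor m/2\rfloor$ patients received a least-sampled arm. Any $K$ consecutive such assignments raise the smallest count by at least one.
\end{proof}

The next lemma is a finite-sample form of the last-hitting-time argument of \citet{hu2009} and \citet{ydk2026}.

\begin{lemma}\label{lem:rebalance}
Let $\alpha\in[0,1)$, $\kappa=2/(1+\alpha)$ and $\bar\alpha=\kappa\alpha<1$. For any RAR procedure, define
\[
B_n=\max_k\ \max_{0\le i\le i'\le n}\ \sum_{j=i+1}^{i'}(X_{j,k}-\kappa p_{j,k}).
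\]
\begin{enumerate}[label=(\roman*)]
\item For all $x>0$, $\Pb(B_n>x)\le Kne^{-(\kappa-1)x}$.
\item Fix a realization, an arm $k$ and times $m_0\le m\le n$. Suppose that numbers $w_j,g_j\ge0$ satisfy, for $m_0\le j\le m$,
\[
N_{j,k}>\max(jw_j,g_j)\quad\Longrightarrow\quad p_{j+1,k}\le\alpha w_j .
\]
Then there is $\ell\in[m_0,m]$ such that
\[
N_{m,k}\le\max(m_0,\ell w_\ell,g_\ell)+1+B_n+\bar\alpha\sum_{\ell<j<m}w_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\lambda=\kappa-1\in(0,1]$. Then $e^\lambda-1\le\lambda+\lambda^2=\lambda\kappa$, so the conditional expectation of $\exp(\lambda(X_{j,k}-\kappa p_{j,k}))$ given the past is at most one. Apply the maximal inequality for non-negative supermartingales for each $k$ and each starting time $i<n$, and take a union bound.

(ii) Let $\ell$ be the last $j\in[m_0,m]$ with $N_{j,k}\le\max(jw_j,g_j)$, or $m_0$ if there is none. Then $N_{\ell,k}\le\max(m_0,\ell w_\ell,g_\ell)$, and
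\[
N_{m,k}-N_{\ell,k}\le1+\sum_{\ell<j<m}X_{j+1,k}\le1+B_n+\kappa\sum_{\ell<j<m}p_{j+1,k}.
\]
Each term of the last sum is at most $\alpha w_j$.
\end{proof}

\begin{lemma}\label{lem:program}
For a fixed proper subset $Z$ of $[K]$ and $a\in[0,\infty)^Z$, the program \eqref{eq:program} has a unique minimizer $x^\star(a)$. It is continuous in $a$, and $x_k^\star(a)>0$ if and only if $a_k>0$.
\end{lemma}

\begin{proof}
The objective $F(x,a)$ is jointly lower semicontinuous. In $x$ it is coercive, and strictly convex where finite. This gives existence and uniqueness. If $a_k>0$, then $F$ is infinite at $x_k=0$. If $a_k=0$, then $F$ is strictly increasing in $x_k$ where finite. This proves the last claim.

Let $a^i\to a$. The points $x^\star(a^i)$ are bounded. Any limit point $x$ satisfies $F(x,a)\le\lim_iF(y,a^i)=F(y,a)$ for every $y$ with positive coordinates. Take $y=x^\star(a)+\varepsilon(1,\dots,1)$ and let $\varepsilon\to0$. Then $x$ minimizes $F(\cdot,a)$, so $x=x^\star(a)$.
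\end{proof}

\end{document}
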